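# A restricted least squares proof of the prediction error matrix decomposition for harmonic regression models, with a corrected remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sagawa (2026, Theorem 3.4) splits the prediction error matrix of a misspecified harmonic regression into an autoregressive part and a periodic part, with remainder $O_P(p^2\log N/N)$ for $p$ lags and $N$ observations. That statement is false as printed, already for a Gaussian AR(1) process. We give a short, self-contained proof of its corrected form by viewing the misspecified fit as a least squares fit under two linear restrictions. With a finite-sample periodic part, the remainder is $O_P(p/N)$ over the whole original range of $p$. With the spectral periodic part, the remainder for autoregressive noise is $O_P(p^{-2})$, and this order cannot be improved.

2010 *Mathematics Subject Classification.* 62M10, 62H12.
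*Key words and phrases.* Harmonic regression, prediction error matrix, restricted least squares.

## 1 Introduction

A sinusoid that has not been removed from a time series changes the residual covariance of a fitted autoregression. The size of this change matters when the number of sinusoids is selected from residual covariances. We study the $d$-dimensional model

$$Y_t=\alpha\cos(t\theta)+\beta\sin(t\theta)+X_t,\qquad 0<\theta<\pi,\quad(\alpha,\beta)\neq(0,0),\tag{1.1}$$

where $\{X_t\}$ is real and stationary, with mean zero and spectral density matrix $f$.

Mackisack and Poskitt (1989) analysed autoregressions of growing order $p$ fitted to a sinusoid in white noise. Kavalieris and Hannan (1994) used autoregressive fits to select the number of sinusoids. Sagawa et al. (2026, Lemma 3.3) state a scalar expansion of the residual variance, with a periodic term of order $p^{-1}$ and remainder $o(p^{-1})$.

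The closest work is Sagawa (2026). Let $\hat\Sigma_X(p)$ and $\hat\Sigma_Y(p)$ be the residual covariance matrices from regressing $X_t$ on $p$ lags of $X$ and of $Y$, respectively. Theorem 3.4 of that paper asserts that, if $p\to\infty$ and $p^4/N\to0$, then

$$\big\|\hat\Sigma_Y(p)-\hat\Sigma_X(p)-C\mathcal F_XC^*\big\|=O_P(p^2\log N/N)\tag{1.2}$$

for an explicit $d\times2$ matrix $C$ and a diagonal matrix $\mathcal F_X$ proportional to $p^{-1}$. The argument given there, the only one we know of, perturbs the inverse Gram matrix of the lags of $Y$ and applies the matrix inversion lemma. It relies on a uniform bound for finite Fourier transforms (Brillinger (2001)) and on a theorem about inverse Toeplitz forms (Hannan and Wahlberg (1989)).

We cannot prove (1.2) as printed, because it is false. The matrix $\mathcal F_X$ needs correction, and even then the rate fails for orders such as $p=\lfloor N^{1/5}\rfloor$. There are two natural repairs: keep the rate and adjust the periodic part, or keep the spectral periodic part and adjust the rate. We prove both, for the full range of $p$.

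The proof needs none of the tools just listed. Regressing on the lags of $Y$ is the same as regressing on the lags of $X$ and on $e^{\pm\mathrm it\theta}$, subject to two linear restrictions per equation. The decomposition is then an exact identity. The enlarged Gram matrix is nearly block diagonal, and Chebyshev's inequality controls all random terms.

We write $M^*$ for the conjugate transpose and $\|M\|$ for the operator norm. Since $d$ is fixed, the conclusions also hold in the Frobenius norm.

Section 2 gives the identity, Section 3 the main theorem, and Section 4 the counterexample. The proofs are in the Appendices.

## 2 Preliminary

For matrices with $N$ columns, put $\langle M_1,M_2\rangle=N^{-1}M_1M_2^*$ and $\langle M\rangle=\langle M,M\rangle$. Let $X=(X_1,\dots,X_N)$. Let $L$ and $W$ be the $dp\times N$ matrices whose $t$th columns stack $X_{t-1},\dots,X_{t-p}$ and $Y_{t-1},\dots,Y_{t-p}$, respectively. The two least squares fits are

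$$\hat A=(\hat A_1,\dots,\hat A_p)=\langle X,L\rangle\langle L\rangle^{-1},\qquad\hat\Sigma_X(p)=\langle X-\hat AL\rangle,$$

$$\hat B=\langle X,W\rangle\langle W\rangle^{-1},\qquad\hat\Sigma_Y(p)=\langle X-\hat BW\rangle.$$

With $a=(\alpha-\mathrm i\beta)/2$, the sinusoid in (1.1) is $ae^{\mathrm it\theta}+\bar ae^{-\mathrm it\theta}$. Hence

$$W=L+JZ,\tag{2.1}$$

where $Z$ is $2\times N$ with $t$th column $(e^{\mathrm it\theta},e^{-\mathrm it\theta})^\top$, and $J$ is $dp\times2$ with $j$th block $(e^{-\mathrm ij\theta}a,\ e^{\mathrm ij\theta}\bar a)$.

We now regress $X$ on $L$ and $Z$ together. Put

$$H=\begin{pmatrix}L\\Z\end{pmatrix},\qquad\hat G=\langle H\rangle,\qquad\hat\Theta=\langle X,H\rangle\hat G^{-1},\qquad\hat\Sigma_H=\langle X-\hat\Theta H\rangle,$$

$$T=\begin{pmatrix}J\\-I_2\end{pmatrix},\qquad\tilde C=\hat\Theta T,\qquad\tilde F=(T^*\hat G^{-1}T)^{-1}.$$

**Proposition 2.1.** If $\hat G$ is nonsingular, then all the matrices above are defined, and

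$$\hat\Sigma_Y(p)=\hat\Sigma_H+\tilde C\tilde F\tilde C^*.$$

This is an instance of the classical formula for the increase in a residual sum of squares under linear restrictions (e.g. Seber and Lee (2003)). Appendix A contains the proof.

## 3 Prediction error matrix decomposition

Let $\gamma(h)=\mathbb E[X_{t+h}X_t^\top]$ and $f(\lambda)=(2\pi)^{-1}\sum_h\gamma(h)e^{-\mathrm ih\lambda}$.

**Assumption 3.1.** (a) The process $\{X_t\}$ is fourth-order stationary, with absolutely summable cumulants of orders two and four. (b) The matrix $f(\lambda)$ is positive definite for every $\lambda$.

Part (a) is weaker than Assumption 3.1 of Sagawa (2026), which involves cumulants of all orders. Part (b) is implicit in that paper. Its noise is a stable vector autoregression (VAR), for which (b) is equivalent to the invertibility of $f(\theta)$, and its proof uses $f(\theta)^{-1}$.

**Assumption 3.2** (Sagawa (2026), Assumption 3.3)**.** The order $p=p_N$ satisfies $p\to\infty$ and $p^4/N\to0$.

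Let $\Gamma=\mathbb E\langle L\rangle=(\gamma(k-j))_{j,k=1}^p$, and define

$$\kappa=a^*\{2\pi f(\theta)\}^{-1}a>0,\qquad s_p=1+\sum_{h\in\mathbb Z}\min(|h|,p)\,\|\gamma(h)\|.$$

Dominated convergence gives $s_p=o(p)$. If $\sum_h|h|\|\gamma(h)\|<\infty$, as for every stable VAR, then $s_p=O(1)$.

**Lemma 3.3.** Under Assumption 3.1, $\Gamma\ge cI$ for some $c>0$ independent of $p$, and

$$J^*\Gamma^{-1}J=p\kappa I_2+O(s_p).$$

The leading term is classical (Grenander (1954), Hannan and Wahlberg (1989)). Appendix B gives a direct proof with the remainder that we need.

The spectral periodic part is $CFC^*$, where

$$C=\hat AJ=\Big(\sum_{j=1}^p\hat A_je^{-\mathrm ij\theta}a,\ \ \sum_{j=1}^p\hat A_je^{\mathrm ij\theta}\bar a\Big),\qquad F=(p\kappa)^{-1}I_2.$$

**Theorem 3.4.** Under Assumptions 3.1 and 3.2, $\hat G$ is nonsingular with probability tending to one, and

$$\big\|\hat\Sigma_Y(p)-\hat\Sigma_X(p)-\tilde C\tilde F\tilde C^*\big\|=O_P(p/N).\tag{3.1}$$

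Moreover, $C=O_P(1)$, $\tilde C=C+o_P(p^{-1})$, $\tilde F=F+O_P(s_p/p^2)$, and

$$\big\|\hat\Sigma_Y(p)-\hat\Sigma_X(p)-CFC^*\big\|=O_P(s_p/p^2).\tag{3.2}$$

The proof is in Appendix C. The remainder in (3.1) is smaller than that of (1.2) for every admissible $p$. The remainder in (3.2) is always $o_P(p^{-1})$. For a stable VAR it is $O_P(p^{-2})$, which gives the rate of (1.2) whenever $N=O(p^4\log N)$. Section 4 shows that this condition cannot be relaxed.

**Remark 3.5.** Our $a$ is the vector $\boldsymbol\rho(\boldsymbol\omega)$ of Sagawa (2026). The matrices $C$ and $F$ differ from the printed ones in three respects.

1. The printed theorem has $f$ where $f^{-1}$ is needed. Its own proof arrives at $f^{-1}$.
2. The usual normalisation of $f$ requires the factor $2\pi$.
3. By (2.1), $a$ goes with $e^{-\mathrm ij\theta}$ rather than $e^{\mathrm ij\theta}$. This does not affect $CC^*$ when $d=1$ or $\beta=0$.

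## 4 A counterexample

Let $d=1$, let the $U_t$ be independent standard normal variables, and take the stationary model

$$X_t=\tfrac12X_{t-1}+U_t,\qquad Y_t=2\cos(\pi t/2)+X_t.\tag{4.1}$$

The noise is a stable autoregression whose cumulants of order three and higher vanish. It therefore satisfies Assumption 3.1 and all the conditions of Sagawa (2026). Here $a=1$, $2\pi f(\pi/2)=4/5$ and $\kappa=5/4$.

To cover every normalisation of $\mathcal F_X$ at once, define for a constant $\tau$

$$\Delta(\tau)=\hat\Sigma_Y(p)-\hat\Sigma_X(p)-\frac{\tau}{p}\,CC^*.$$

**Proposition 4.1.** For the model (4.1), under Assumption 3.2,

$$p\,\Delta(\tau)=\tfrac12\big(\tfrac45-\tau\big)+o_P(1),\qquad p^2\Delta\big(\tfrac45\big)=-b_p+o_P(1),$$

where $b_p=4/25$ for even $p$ and $b_p=2/5$ for odd $p$.

The proof is in Appendix D. The printed $\mathcal F_X$ corresponds to $\tau=1/f(\pi/2)=5\pi/2$, or to $\tau=5/4$ if $f$ is defined without the factor $(2\pi)^{-1}$. In both cases the error has exact order $p^{-1}$. Assumption 3.2 gives $p^2\log N/N=o(p^{-1})$, so the printed statement fails for every admissible sequence $p$.

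The only possible constant is $\tau=4/5$, which is our $F$. The error then has exact order $p^{-2}$. Thus (3.2) is sharp in this example, and the rate of (1.2) holds if and only if $N=O(p^4\log N)$. The missing term is lost in Appendix D of Sagawa (2026), where errors depending on $p$ alone are absorbed into $O_P(p^2\log N/N)$.

## 5 Conclusion

The periodic part of the prediction error matrix is the cost of two linear restrictions in a least squares fit. This observation gives a short proof of the decomposition under fourth-moment conditions. The finite-sample form has remainder $O_P(p/N)$. Passing to the spectral form adds an error which, for autoregressive noise, is $O_P(p^{-2})$ and in general no smaller, however large the sample.

## Appendix A. Proof of Proposition 2.1

Since $L=(I,0)H$ and $W=(I,J)H$, the matrices $\langle L\rangle$ and $\langle W\rangle$ are nonsingular. So is $T^*\hat G^{-1}T$, because $T$ has rank two. The normal equations give, for every $\Theta$,

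$$\langle X-\Theta H\rangle=\hat\Sigma_H+E\hat GE^*,\qquad E=\hat\Theta-\Theta.\tag{A.1}$$

Now $BW=(B,BJ)H$, and $\Theta$ has the form $(B,BJ)$ exactly when $\Theta T=0$, that is, when $ET=\tilde C$. The matrix $\hat B$ minimises $\langle X-BW\rangle$ over all complex $B$ in the positive semidefinite order. Hence $\hat\Sigma_Y(p)-\hat\Sigma_H$ is the minimum of $E\hat GE^*$ subject to $ET=\tilde C$.

The matrix $E_0=\tilde C\tilde FT^*\hat G^{-1}$ satisfies this constraint. For any other solution $E$, we have $(E-E_0)\hat GE_0^*=(E-E_0)T\tilde F\tilde C^*=0$. The minimum is therefore $E_0\hat GE_0^*=\tilde C\tilde F\tilde C^*$. □

## Appendix B. Proof of Lemma 3.3

By continuity, $2\pi f(\lambda)\ge cI_d$ for some $c>0$ and all $\lambda$. For a vector $x$ with blocks $x_1,\dots,x_p$, put $x(\lambda)=\sum_kx_ke^{\mathrm ik\lambda}$. Then $x^*\Gamma x=\int_{-\pi}^{\pi}x(\lambda)^*f(\lambda)x(\lambda)\,d\lambda\ge c\|x\|^2$.

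Define $K$ like $J$, with $w=\{2\pi f(\theta)\}^{-1}a$ in place of $a$. The sums $\sum_{j=1}^pe^{2\mathrm ij\theta}$ are bounded, so $J^*K=p\kappa I_2+O(1)$.

Let $D=J-\Gamma K$. Its $j$th block $D_j$ consists of the column

$$e^{-\mathrm ij\theta}\sum_{h:\ j+h\notin[1,p]}\gamma(h)e^{-\mathrm ih\theta}w$$

and its conjugate. A given $h$ occurs for exactly $\min(|h|,p)$ values of $j$. Hence $\sum_j\|D_j\|=O(s_p)$. The blocks of $K$ and $D$ are uniformly bounded, so $K^*D$ and $D^*D$ are $O(s_p)$. Substituting $J=\Gamma K+D$ twice, we get

$$J^*\Gamma^{-1}J=J^*K+K^*D+D^*\Gamma^{-1}D=p\kappa I_2+O(s_p).\qquad\square$$

## Appendix C. Proof of Theorem 3.4

Put $G=\operatorname{diag}(\Gamma,I_2)$ and $g=(\gamma(1),\dots,\gamma(p))$. Let $\Phi=(\Phi_1,\dots,\Phi_p)=g\Gamma^{-1}$ be the population predictor of order $p$. Then $\|G^{-1}\|$ and $\|\Phi\|$ are $O(1)$, while $\|J\|$ and $\|T\|$ are $O(\sqrt p)$.

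We also have $\Phi J=O(1)$. For a stable VAR this is immediate, since for large $p$ the matrix $\Phi$ consists of the true coefficients followed by zeros. For other processes it follows from Lemma E.1.

**(i) Sample moments.** We bound variances entry by entry, as in Berk (1974). Let $m_2$ and $m_4$ bound the absolute sums of the second- and fourth-order cumulants, over all choices of coordinates. For centred variables,

$$\operatorname{cov}(x_1x_2,x_3x_4)=\mathbb E[x_1x_3]\mathbb E[x_2x_4]+\mathbb E[x_1x_4]\mathbb E[x_2x_3]+\operatorname{cum}(x_1,x_2,x_3,x_4).$$

Thus each entry of $\langle L\rangle$ and $\langle X,L\rangle$ has variance at most $(2m_2^2+m_4)/N$. Each entry of $\langle L,Z\rangle$ and $\langle X,Z\rangle$ has mean zero and variance at most $m_2/N$. A geometric sum gives $\langle Z\rangle=I_2+O(1/N)$. Summing over entries and applying Chebyshev's inequality, we obtain

$$\|\hat G-G\|=O_P(p/\sqrt N)=o_P(p^{-1}),$$

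$$\|\langle X,L\rangle-g\|+\|\langle X,Z\rangle\|+\|\langle L,Z\rangle\|=O_P(\sqrt{p/N}).$$

So, with probability tending to one, the eigenvalues of $\hat G$ and of its submatrix $\langle L\rangle$ exceed $\min(c,1)/2$. It follows that

$$\hat G^{-1}-G^{-1}=\hat G^{-1}(G-\hat G)G^{-1}=o_P(p^{-1}),\tag{C.1}$$

$$\hat A-\Phi=\{\langle X,L\rangle-g-\Phi(\langle L\rangle-\Gamma)\}\langle L\rangle^{-1}=o_P(p^{-1}).$$

In particular, $\hat A=O_P(1)$ and

$$C=\Phi J+o_P(1)=O_P(1).\tag{C.2}$$

**(ii) The matrices $\hat\Sigma_H$ and $\tilde C$.** The residual $X-\hat AL$ is orthogonal to $L$, and $\delta:=\langle X-\hat AL,Z\rangle=O_P(\sqrt{p/N})$ by (i). Hence $\hat\Theta-(\hat A,0)=(0,\delta)\hat G^{-1}$. Taking $\Theta=(\hat A,0)$ in (A.1) gives

$$\hat\Sigma_X(p)-\hat\Sigma_H=(0,\delta)\hat G^{-1}(0,\delta)^*=O_P(p/N).$$

Together with Proposition 2.1, this proves (3.1). Since $C=(\hat A,0)T$, we also have

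$$\tilde C-C=(0,\delta)\hat G^{-1}T=O_P(p/\sqrt N)=o_P(p^{-1}).$$

**(iii) The matrix $\tilde F$.** By (C.1) and Lemma 3.3,

$$\tilde F^{-1}=I_2+J^*\Gamma^{-1}J+o_P(1)=p\kappa I_2+O_P(s_p).\tag{C.3}$$

As $s_p=o(p)$, inversion gives $\tilde F=F+O_P(s_p/p^2)=O_P(p^{-1})$. Replacing $\tilde C$ by $C$ in (3.1) therefore costs $o_P(p^{-2})$. Since also $p/N=o(p^{-2})$,

$$\hat\Sigma_Y(p)-\hat\Sigma_X(p)-CFC^*=C(\tilde F-F)C^*+o_P(p^{-2}).\tag{C.4}$$

The right-hand side is $O_P(s_p/p^2)$, which proves (3.2). □

## Appendix D. Proof of Proposition 4.1

Here $\Phi=(\frac12,0,\dots,0)$. By (C.2), $C=C_0+o_P(1)$, where $C_0=(-\mathrm i/2,\ \mathrm i/2)$ and $C_0C_0^*=\frac12$.

By Lemma 3.3, the matrix $R=I_2+J^*\Gamma^{-1}J-p\kappa I_2$ is bounded. The first equality in (C.3) then gives $\tilde F=F-(p\kappa)^{-2}R+o_P(p^{-2})$. By (C.4),

$$p^2\Delta\big(\tfrac45\big)=-\tfrac{16}{25}\,C_0RC_0^*+o_P(1).$$

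The vector $v=JC_0^*$ has entries $\sin(j\pi/2)$, so $v=(1,0,-1,0,\dots)^\top$. From the Gaussian AR(1) density, for real $x$,

$$x^\top\Gamma^{-1}x=\tfrac34x_1^2+\sum_{j=2}^p\big(x_j-\tfrac12x_{j-1}\big)^2.$$

For $x=v$, the $j$th summand is $\frac14$ for even $j$ and $1$ for odd $j$. Thus $v^\top\Gamma^{-1}v$ equals $\frac{5p}8-\frac14$ for even $p$ and $\frac{5p}8+\frac18$ for odd $p$. Consequently,

$$C_0RC_0^*=\tfrac12+v^\top\Gamma^{-1}v-\tfrac{5p}8=\begin{cases}1/4,&p\text{ even},\\5/8,&p\text{ odd}.\end{cases}$$

This proves the second assertion. The first follows from $\Delta(\tau)=\Delta(\frac45)+(\frac45-\tau)CC^*/p$. □

## Appendix E. Noise that is not autoregressive

The following bound is used only to obtain $\Phi J=O(1)$ when $\{X_t\}$ is not a VAR. It belongs to the theory of Baxter's inequality (Baxter (1962), Cheng and Pourahmadi (1993)). For completeness we prove it, using the commutator technique of Sjöstrand (1995); see also Shin and Sun (2008).

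**Lemma E.1.** Under Assumption 3.1, $\sum_{j=1}^p\|\Phi_j\|$ is bounded in $p$.

*Proof.* Regard $x\in\mathbb R^{dp}$ as a sequence of blocks $x_j$ that vanish outside $1\le j\le p$. For $\varepsilon>0$ and $k\in\mathbb Z$, let $\psi_k$ multiply the $j$th block by $\psi_k(j)=e^{-\varepsilon|j-k|}$. Put $n(x)=\sum_k\|\psi_kx\|$. Then

$$\sum_j\|x_j\|\le n(x)\le c_\varepsilon\sum_j\|x_j\|,\qquad c_\varepsilon=\sum_ke^{-\varepsilon|k|}.$$

For $1\le j\le p$,

$$(\Gamma\psi_kx-\psi_k\Gamma x)_j=\sum_h\gamma(h)\big((\psi_k-\psi_{k+h})x\big)_{j+h},$$

and $|\psi_k-\psi_{k+h}|\le(1-e^{-\varepsilon|h|})(\psi_k+\psi_{k+h})$ pointwise. Summing $c\|\psi_kx\|\le\|\Gamma\psi_kx\|$ over $k$ therefore gives

$$c\,n(x)\le n(\Gamma x)+2n(x)\sum_h(1-e^{-\varepsilon|h|})\|\gamma(h)\|.$$

By dominated convergence, we can fix $\varepsilon$, independently of $p$, so that the last sum is at most $c/4$. Then $\sum_j\|x_j\|\le(2c_\varepsilon/c)\sum_j\|(\Gamma x)_j\|$. Apply this to the $d$ columns of $\Phi^\top$, using $\Gamma\Phi^\top=g^\top$ and $\sum_h\|\gamma(h)\|<\infty$. □
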